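# The price of easy data under one-point feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that observes only the loss of the arm it plays. It wants small regret on "easy" sequences, where a given benchmark arm is optimal in every round, together with a good worst-case guarantee. With two observations per round, the $(\mathcal A,\mathcal B)$-PROD algorithm of Sani, Neu and Lazaric makes the first regret constant at almost no cost. Its authors left one-point feedback open. For finitely many arms and loss values and an oblivious adversary, we give a one-point version of PROD. Its trade-off is optimal on every problem, up to factors of $\log T$ and of the number of arms, and an additive $\widetilde O(\sqrt T)$ in the worst case. We then classify the problems in which the environment has finitely many, possibly noisy, outcomes. Subject to $\widetilde O(\sqrt T)$ worst-case regret, the best regret on easy data is $T^\beta$ up to logarithmic factors, and we determine exactly which $\beta$ occur. All of them are rational, and every rational in $[0,1/4]$ occurs. The values $1/3$ and $1/2$ occur, nothing between them does, and there are infinitely many further gaps.

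## 1 Introduction

An online learner often has a benchmark that is excellent on the data it expects and may fail on other data. Sani, Neu and Lazaric [1], building on Even-Dar et al. [2], showed that such a benchmark can be insured almost for free. Their $(\mathcal A,\mathcal B)$-PROD trails the benchmark $\mathcal B$ by a constant and a safe algorithm $\mathcal A$ by $O(\sqrt{T\log T})$. It must see the losses of both, so in a bandit problem it needs two observations per round. They name one-point feedback as their main open problem.

Their guarantee cannot survive unchanged. Lattimore [3] showed that in multi-armed bandits, regret $B$ against one arm forces regret of order at least $T/B$ against another. In other cases easy data remains nearly free. Examples are losses with a gap [4, 5, 6, 7], and randomized benchmarks that already explore every arm [8, 9]. These results describe two extremes: a learner with $\sqrt T$ worst-case regret pays either polylogarithmically on easy data, or $\sqrt T$ again. They do not tell us the price for a given problem, or which prices are possible.

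We answer both questions for benchmarks that are optimal, in expectation, in each easy round. Section 2 gives an algorithm, ONE-POINT PROD, and a matching lower bound. Together they reduce the trade-off to an optimization over pairs of distributions.

Section 3 contains our main result, a classification of finite problems. Call a finite nonempty set $V\subset[2,\infty)$ a *ladder* if every $v\in V$ can be written as

$$v=1+\frac{v'+v''}{2}\qquad\text{with } v',v''\in V\cup\{0\}. \tag{1}$$

We call $v'$ and $v''$ the *parents* of $v$, and $\max V$ the *height* of the ladder. We prove that the price of easy data in a finite problem is either polylogarithmic or $\widetilde\Theta(T^{1/\tau})$ for a ladder height $\tau$, and that every height occurs. To our knowledge, only the exponents $0$ and $1/2$ were known for problems of this kind. In contrast, the ordinary minimax regret of finite partial monitoring has just four possible rates [10].

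## 2 Online optimization with a benchmark and one-point feedback

There are $K$ arms, and losses take values in a finite set $\mathcal Y\subset[0,1]$. An *outcome* $z$ assigns to each arm $a$ a distribution $z(a,\cdot)$ on $\mathcal Y$, with mean $\ell_a(z)$. Deterministic loss functions are a special case.

A *problem* consists of a compact set $Z$ of outcomes, a nonempty compact subset $Z_0$ of *easy* outcomes, and a benchmark arm $b$ such that

$$c_a(z):=\ell_a(z)-\ell_b(z)\ge0\qquad\text{for all arms } a \text{ and all } z\in Z_0 .$$

The learner knows the problem. We call the problem *finite* if $Z$ is finite.

---

**Parameters**: problem $(Z,Z_0,b)$, number of rounds $T\ge2$.

The environment secretly fixes $z_1,\dots,z_T\in Z$.

**For** $t=1,\dots,T$:

1. The learner picks an arm $a_t$.
2. The learner suffers and observes a fresh draw $Y_t\sim z_t(a_t,\cdot)$.

---

Figure 1: The protocol with one-point feedback.

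The regret is $\mathbb E\sum_t\ell_{a_t}(z_t)-\min_j\sum_t\ell_j(z_t)$. We write $\mathfrak R_T^{\rm easy}$ for its supremum over $Z_0^T$, and $\mathfrak R_T^{\rm all}$ for its supremum over $Z^T$.

Let $P$ and $Q$ be the convex hulls of $Z_0$ and $Z$. For $p\in P$, $q\in Q$ and a budget $B\ge1$, define

$$g(q)=\max_j\{-c_j(q)\},\qquad h_a(p,q)=1-\sum_y\sqrt{p(a,y)\,q(a,y)},$$

$$\kappa_B(p,q)=\max_a\Big\{h_a(p,q)-\frac{c_a(p)}B\Big\},\qquad \rho(B,T)=\max_{p\in P,\,q\in Q}\ \frac{g(q)}{1/T+\kappa_B(p,q)} .$$

Considering the arm $b$ shows that $g\ge 0$ and $\kappa_B\ge0$. Here $g(q)$ is the benchmark's regret per round under $q$, and $h_a$ is a squared Hellinger distance. Informally, $\kappa_B$ is the rate at which the learner can afford to distinguish $q$ from the easy $p$. Thus $\rho$ measures the regret that accumulates before the learner notices a difference.

Our algorithm bets, for each arm $j$, that the benchmark stays ahead of $j$. The following lemma supplies the bets.

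**Lemma 1.** *Let $R=\max\{1,\rho(B,T)\}$. For each arm $j$ there are a distribution $\pi_j$ over arms and a function $\varphi_j(a,y)\in[-\frac12,\frac12]$ such that*

$$-\frac{c_j(z)}{8R}-\mathbb E_z[\varphi_j]\le\frac1{8T}\qquad\text{for all }z\in Z, \tag{2}$$

$$\mathbb E_z\Big[\varphi_j+2\varphi_j^2+\frac{c_a(z)}{8B}\Big]\le\frac1{8T}\qquad\text{for all }z\in Z_0 . \tag{3}$$

*Here $\mathbb E_z$ averages over $a\sim\pi_j$ and $y\sim z(a,\cdot)$.*

For a finite problem, (2) and (3) form a convex feasibility problem that is solved once, before play.

The algorithm also takes a safe bandit algorithm $\mathcal A$ with regret at most $R_{\mathcal A}\le T$ on every sequence of length at most $T$. For EXP3 one can take $R_{\mathcal A}=\min\{T,\sqrt{2TK\log K}\}$ [11, Theorem 3.1].

---

**Input**: budget $B\ge1$, safe algorithm $\mathcal A$.

Set $L=\lceil\log_2(KT)\rceil$, $\Lambda=R_{\mathcal A}+\sqrt{8T\log T}$, and $w_{1,j}=2$ for all $j$.

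**For** $t=1,\dots,T$:

1. Let $s_{t,j}=1/(2Kw_{t,j})$ and $s_t=\sum_js_{t,j}$.
2. Select arm $j$ for a test with probability $s_{t,j}$, and no arm with probability $1-s_t$.
3. If $j$ is selected, play $a_t\sim\pi_j$, set $X_t=Y_t$, and update
$$w_{t+1,j}=w_{t,j}\big(1-\varphi_j(a_t,Y_t)/L\big).$$
If no arm is selected, play $b$ and set $X_t=-Y_t\,s_t/(1-s_t)$. Unselected weights do not change.
4. If $\min_jw_{t+1,j}<1$ or $X_1+\dots+X_t>\Lambda$, give all remaining rounds to a fresh copy of $\mathcal A$.

---

Figure 2: ONE-POINT PROD.

**Theorem 1.** *On every problem, ONE-POINT PROD simultaneously guarantees*

$$\mathfrak R_T^{\rm easy}\le52KL^2B\qquad\text{and}\qquad\mathfrak R_T^{\rm all}\le2R_{\mathcal A}+\sqrt{8T\log T}+34KL\max\{1,\rho(B,T)\}.$$

*The same bounds hold if play ends after a fixed number of rounds smaller than $T$.*

**Theorem 2.** *On every problem, any learner with $\mathfrak R_T^{\rm easy}\le B/256$ has*

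$$\mathfrak R_T^{\rm all}\ge\rho(B,T)/128-\sqrt T .$$

The proofs are in Appendices A and B. The algorithm tests an arm with probability inversely proportional to its weight. As a result, the expected change of the weight does not depend on its size. The weight then accounts for the benchmark's lead on all sequences, while its logarithm accounts for the cost of testing on easy ones.

Several ingredients have precedents. The multiplicative update is that of PROD [12], and bandit versions without importance weighting appear in [13]. Choosing a sampling distribution and an estimator jointly by duality is the idea of exploration by optimization [14]. The quantity $\rho$ is related to Hellinger moduli [15] and to decision-estimation coefficients [16].

## 3 Applications

### 3.1 Classifying finite problems

In this subsection constants may depend on the problem, but not on $B$ or $T$. We use the conventions $B^{-\infty}=0$ and $1/\infty=0$.

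**Theorem 3.**

*(i) Every finite problem has an index $\tau$, which is a ladder height or $\infty$, with the following property. There are constants $C$ and $B_0$ such that for all $T$ and all $B\ge B_0$,*

$$C^{-1}\,TB^{-\tau/2}\le\rho(B,T)\le C\big(TB^{-\tau/2}+\sqrt T\big).$$

*(ii) Every ladder height, and also $\infty$, is the index of some finite problem.*

**Corollary 1.** *On a finite problem of index $\tau$, ONE-POINT PROD with $\mathcal A=$ EXP3 and $B=\max\{B_0,T^{1/\tau}\}$ guarantees*

$$\mathfrak R_T^{\rm all}=O(\sqrt T\log T)\qquad\text{and}\qquad\mathfrak R_T^{\rm easy}=O(T^{1/\tau}\log^2T).$$

*Conversely, if $\tau<\infty$ and $\lambda\ge1$, every learner with $\mathfrak R_T^{\rm all}\le\lambda\sqrt T$ has*

$$1+\mathfrak R_T^{\rm easy}=\Omega\big((T/\lambda^2)^{1/\tau}\big).$$

The first claim follows from Theorems 1 and 3. For the second, apply Theorems 2 and 3 with $B=\max\{B_0,256\,\mathfrak R_T^{\rm easy}\}$.

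The possible exponents are therefore exactly $0$ and the reciprocals of ladder heights. The next proposition describes this set.

**Proposition 1.**

*(a) There are finitely many ladders of each size, and their elements are rational.*

*(b) The numbers $2$ and $3$ are heights, and no height lies strictly between them.*

*(c) Every rational $\tau\ge4$ is a height.*

*(d) For each integer $n\ge6$, the interval $[3+7\cdot2^{-n},\,3+8\cdot2^{-n})$ contains no height, while its right endpoint is a height.*

The proofs are in Appendices C and D. Here is the intuition behind (1). Suppose an arm costs $c$ per pull and shows some loss value with frequency $\sigma$. Detecting a change $d$ in that frequency costs about $c\sigma/d^2$. The change therefore stays hidden when $d^2\lesssim c\sigma/B$. Writing the three quantities as powers of $B^{-1/2}$ turns the boundary case into (1).

The relation is recursive because $c$ and $\sigma$ may come from easy outcomes that the adversary must remove before another arm can beat the benchmark. That removal has to stay hidden too.

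**Comparison with $(\mathcal A,\mathcal B)$-PROD.** With two-point feedback, the construction of [1, Section 3.4] gives constant regret on easy data and $\widetilde O(\sqrt T)$ worst-case regret on every problem considered here. Up to logarithms, $T^{1/\tau}$ is thus the value of the second observation.

**Comparison with partial monitoring.** Finite partial monitoring games have minimax rates $0$, $\sqrt T$, $T^{2/3}$ or $T$ [10]. A continuum of rates is known when there are infinitely many outcomes [17]. Theorem 3 shows that asking for two guarantees at once already produces infinitely many rates in finite bandit problems. Six loss values suffice.

After halving all values, (1) becomes the operation that generates the fusible numbers [18]. The side conditions differ, and a ladder may refer to itself cyclically. Turning quadratic inequalities into averaging inequalities between exponents is familiar from tropical geometry [19].

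### 3.2 Multi-armed bandits

The two known extremes are the indices $2$ and $\infty$.

Take two arms with binary losses, and call a loss vector easy if the first arm is no worse than the second. Let $p$ and $q$ have means $(\frac12,\frac12+\varepsilon)$ and $(\frac12,\frac12-\varepsilon)$. Then $\kappa_B(p,q)=0$ for some $\varepsilon$ of order $1/B$. Hence $\tau=2$, which recovers the dependence $T/B$ of [3].

Suppose instead that a finite problem has a gap: $c_a\ge\Delta>0$ on $Z_0$ for all $a\ne b$. If $g(q)>0$ is attained at $j$, then

$$\Delta\le c_j(p)-c_j(q)\le\sqrt{2h_j(p,q)}+\sqrt{2h_b(p,q)}.$$

For $B\ge16/\Delta^2$ this gives $\kappa_B\ge\Delta^2/16$. So $\rho$ is bounded in $T$, and $\tau=\infty$.

### 3.3 Benchmarks that change or learn

Suppose the benchmark recommends an arm $b_t$ before each round, with the pairs $(b_t,z_t)$ fixed in advance. Call a round easy if $z_t$ lies in a set $Z_0^{b_t}$ on which $b_t$ is optimal. Run one copy of ONE-POINT PROD for each recommended arm. The total regret is at most the sum of the copies' regrets. For finite problems, Corollary 1 therefore holds with the smallest of the individual indices. The lower bound uses a constant recommendation.

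If the best arm on easy data must itself be learned, we can still characterize the trade-off, though without an explicit algorithm. Let $Z_1,\dots,Z_M$ be arbitrary finite sets of outcomes, with target regrets $B_1,\dots,B_M\ge1$. Write $\Delta_a(p)=\ell_a(p)-\min_j\ell_j(p)$.

Assign to each arm $a$ a class $i(a)$ and a *witness* $p^a\in\operatorname{conv}Z_{i(a)}$. Put $H_a=\max_{a',a''}h_a(p^{a'},p^{a''})$, and define

$$\Gamma=\sup_{\text{assignments}}\ \min_a\ \frac{\Delta_a(p^a)}{B_{i(a)}\,(1/T+H_a)} .$$

**Theorem 4.** *Some learner has regret at most $\big(1+\Gamma+\Gamma MK(4+\log(MKT))\big)B_i$ on $Z_i^T$, simultaneously for all $i$. Every learner has worst-case regret at least $\Gamma B_i/(16K^4)$ on $Z_i^T$ for some $i$.*

The proof, in Appendix E, follows the Bayesian approach to minimax regret of [20].

## 4 Conclusions

We gave a one-point counterpart of $(\mathcal A,\mathcal B)$-PROD with a near-optimal trade-off between easy and arbitrary data, and we determined all exponents that this trade-off takes on finite problems. Unlike the two-point guarantee, our small bound against the benchmark applies only on easy sequences. We have not optimized the dependence on $K$ or $\log T$. The main remaining question is to classify the exponents in the setting of Theorem 4.

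## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Use the variables $\pi(a)$ and $\psi(a,y)=\pi(a)\varphi(a,y)$, subject to $|\psi(a,y)|\le\pi(a)/2$. They range over a compact convex set. On this set the left sides of (2) and (3) are continuous and convex, since $\psi^2/\pi$ is. They are also affine in $z$.

By the minimax theorem, it suffices to satisfy each weighted average of the constraints. Such an average gives weight $1-\lambda$ to (2) at some $q\in Q$, and weight $\lambda$ to (3) at some $p\in P$.

Let $\pi$ be the point mass on an arm $a$ attaining $\kappa_B(p,q)$. Put $\mu_y=(1-\lambda)q(a,y)$ and $\nu_y=\lambda p(a,y)$. Choose $\varphi(a,y)=\frac{\mu_y-\nu_y}{4(\mu_y+\nu_y)}$, reading $0/0$ as $0$. Then

$$\sum_y\big[(\mu_y-\nu_y)\varphi-2\nu_y\varphi^2\big]\ge\sum_y\frac{(\mu_y-\nu_y)^2}{8(\mu_y+\nu_y)}\ge\frac18\sum_y(\sqrt{\mu_y}-\sqrt{\nu_y})^2\ge\frac{h_a(p,q)}8 .$$

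The last step uses $2\sqrt{\lambda(1-\lambda)}\le1$. The averaged left side is therefore at most

$$\frac18\Big(\frac{g(q)}R+\frac{c_a(p)}B-h_a(p,q)\Big)=\frac18\Big(\frac{g(q)}R-\kappa_B(p,q)\Big)\le\frac1{8T}.\qquad\square$$

*Proof of Theorem 1.* Let $N\le T$ be the number of rounds played before the handover or the end of play. It is a stopping time. Write $\mathbb E_t$ for expectation given the past. For $t\le N$ all weights are at least $1$, so $s_t\le\frac12$ and $|X_t|\le1$. With $C_{t,j}=s_{t,j}\sum_a\pi_j(a)c_a(z_t)$, we have

$$\mathbb E_tX_t=\mathbb E_tc_{a_t}(z_t)=\sum_jC_{t,j},\qquad \mathbb E_t[w_{t,j}-w_{t+1,j}]=\frac{\mathbb E_{z_t}[\varphi_j]}{2KL}. \tag{4}$$

**Arbitrary sequences.** The regret against $j$ in the first $N$ rounds is $\mathbb E\sum_{t\le N}(c_{a_t}(z_t)-c_j(z_t))$. By (4) and the stopping rule, $\mathbb E\sum_{t\le N}c_{a_t}(z_t)\le\Lambda+1$. By (2), (4) and positivity of the weights,

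$$-\mathbb E\sum_{t\le N}c_j(z_t)\le R+16KLR\;\mathbb E[w_{1,j}-w_{N+1,j}]\le(1+32KL)R .$$

The remaining rounds add at most $R_{\mathcal A}$. This proves the second bound.

**Easy sequences.** Now $C_{t,j}\ge0$. For $|\varphi|\le\frac12$, Bernoulli's inequality gives

$$(1-\varphi/L)^{-L}\le(1-\varphi)^{-1}\le1+\varphi+2\varphi^2.$$

By (3), it follows that

$$\mathbb E_t\big[(w_{t+1,j}/w_{t,j})^{-L}\big]\le1+\frac1T-\frac{C_{t,j}}{8B}. \tag{5}$$

Hence $\mathbb E\,w_{N+1,j}^{-L}\le e\,2^{-L}$. By Markov's inequality and a union bound, some weight falls below $1$ with probability at most $e/T$.

Applying $\log x\le x-1$ to (5) gives

$$\frac{C_{t,j}}{8B}\le\frac1T+L\,\mathbb E_t\log\frac{w_{t+1,j}}{w_{t,j}}.$$

By (4), $\mathbb E\,w_{N+1,j}\le2+T/4\le2T$. Summing over $t\le N$ and $j$, and using Jensen's inequality, we obtain

$$S:=\mathbb E\sum_{t\le N}\sum_jC_{t,j}\le8KB(1+L\log T)\le16KL^2B .$$

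If $\sum_{t\le N}X_t>\Lambda$, then either $\sum_{t\le N}\mathbb E_tX_t$ or the martingale $\sum_{t\le N}(X_t-\mathbb E_tX_t)$ exceeds $\Lambda/2$. The first event has probability at most $2S/\Lambda$ by Markov's inequality. The second has probability at most $e^{-\Lambda^2/(8T)}\le1/T$ by the Hoeffding–Azuma inequality. The regret is therefore at most

$$S+R_{\mathcal A}\Big(\frac{e+1}T+\frac{2S}\Lambda\Big)\le3S+4\le52KL^2B.\qquad\square$$

## B Proof of Theorem 2

"Under $p$" means that outcomes are drawn independently from a mixture with mean $p$. The worst-case regret over sequences from the support of the mixture is at least $\mathbb E\sum_t\Delta_{a_t}(p)$. We use the standard fact that total variation distance is at most $\sqrt{2h}$, where $h$ is the squared Hellinger distance.

**Lemma 2.** *Suppose a learner is stopped so that, on every path, the sum of $h_{a_t}(p,q)$ over its observed rounds is at most $x$. Consider any event determined by its randomness and observations. The probabilities of this event under $p$ and $q$ differ by at most $\sqrt{2x}$.*

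*Proof.* Condition on the learner's randomness. We show by induction on the maximal number of rounds that the two transcript laws have Hellinger affinity at least $1-x$. If the first arm has distance $h$, the affinity is at least $(1-h)(1-(x-h))\ge1-x$. $\square$

Let $(p,q)$ attain $\rho(B,T)$. Write $\kappa=\kappa_B(p,q)$ and $n=\lfloor1/(64(1/T+\kappa))\rfloor\le T$. Let $G$ be the event that $\sum_{t\le n}c_{a_t}(p)\le B/64$. Under $p$, it has probability at least $3/4$ by Markov's inequality.

Stop after round $n$, or earlier just before the observation in the first round where this running sum exceeds $B/64$. The observed rounds satisfy $\sum_th_{a_t}\le1/64+n\kappa\le1/32$. By Lemma 2, $G$ has probability at least $1/2$ under $q$.

For every arm $a$, since $c_a(p)\ge0$,

$$\Delta_a(q)=g(q)+c_a(q)\ge g(q)-\sqrt{2h_a(p,q)}-\sqrt{2h_b(p,q)}.$$

On $G$, Cauchy–Schwarz and $h_b\le\kappa$ give $\sum_{t\le n}\Delta_{a_t}(q)\ge n\,g(q)-\sqrt n/2$. All the $\Delta_a$ are nonnegative, so

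$$\mathfrak R_T^{\rm all}\ge\tfrac12\big(\rho/64-1-\sqrt T/2\big)\ge\rho/128-\sqrt T.\qquad\square$$

## C Proof of Theorem 3

### C.1 Every finite problem has an index

Write $x=(p,q)\in\mathcal X=P\times Q$, a polytope in $\mathbb R^D$ with $D=2K|\mathcal Y|$. Put $\theta=B^{-1/2}$. To each pair $(a,y)$ we associate three linear forms in $x$:

$$d=q(a,y)-p(a,y),\qquad\sigma=q(a,y)+p(a,y),\qquad c=c_a(p).$$

On $\mathcal X$ we have $|d|\le\sigma\le2$ and $c\ge0$. Reading $0/0$ as $0$, we also have

$$\sum_y\frac{d^2}{4\sigma}\le h_a(p,q)\le\sum_y\frac{d^2}{2\sigma}. \tag{6}$$

We will find $\tau$ such that the following hold for all large $B$.

- **(U)** Every $(p,q)\in\mathcal X$ satisfies $g(q)=O\big(\theta^\tau+\sqrt{\kappa_B(p,q)}\big)$.
- **(L)** If $\tau<\infty$, some $(p,q)\in\mathcal X$ has $\kappa_B(p,q)=0$ and $g(q)=\Omega(\theta^\tau)$.

These imply part (i), because $\sqrt\kappa/(1/T+\kappa)\le\sqrt T/2$.

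**Lemma 3.** *Consider a sequence $(p_i,q_i,B_i)$ with $B_i\to\infty$, $g(q_i)>0$ and $\kappa_{B_i}(p_i,q_i)=o(g(q_i)^2)$. There is a ladder of size at most $D$ whose height $\tau$ satisfies (L), and such that $g(q_i)=O(\theta_i^\tau)$ along a subsequence.*

*Proof.* Pass to a subsequence on which one arm $j$ attains $g(q_i)$. From now on, $g$ denotes the linear form $-c_j(q)$. By (6), along the sequence every pair $(a,y)$ satisfies

$$|d|\le O\big(\theta\sqrt{\sigma c}\big)+o(g). \tag{7}$$

The quantity $g+c_j(p)=c_j(p)-c_j(q)$ is at most the sum of $|d|$ over the pairs belonging to arms $j$ and $b$. Since $c_b=0$, (7) bounds this sum by $O(\theta\sqrt{c_j(p)})+o(g)$. Therefore

$$g+c_j(p)=O(\theta^2). \tag{8}$$

**Step 1: regularizing the sequence.** By (8), $c_j(p_i)\to0$, so $F=\{z\in Z_0:c_j(z)=0\}$ is nonempty. Let $p^F$ and $p^\circ$ be the uniform averages of $F$ and $Z_0$. Replace $x_i=(p_i,q_i)$ by

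$$\tfrac12x_i+\big(\tfrac12-\gamma_i\big)(p^F,p^F)+\gamma_i(p^\circ,p^\circ),\qquad\gamma_i=g(x_i)/4 .$$

This multiplies $g$ by a factor in $[\frac14,\frac12]$. It halves each $d$, and leaves each $\sigma$ and $c$ at least half as large. So (7) persists. The new sequence has two further properties.

- **(A)** Each $c_a$ either vanishes on $P$ or is $\Omega(g)$ along the sequence.
- **(B)** If a linear form $f$ is nonnegative on $P$ and $f(p_i)\to0$, then $f=O(c_j)$ throughout $P$.

For (A), note that $c_a(p^\circ)>0$ unless $c_a$ vanishes on $P$. For (B), the bound $f(p_i)\ge f(p^F)/4$ forces $f$ to vanish on $F$. Then $f=O(c_j)$ on the finite set $Z_0$, and hence on $P$.

**Step 2: separating scales.** After passing to a subsequence, we can write

$$x_i=\sum_{k=0}^r\lambda_{k,i}u_k,\qquad r\le D,$$

with fixed vectors $u_k$ and positive coefficients, where $\lambda_{0,i}=1$ and $\lambda_{k+1,i}/\lambda_{k,i}\to0$.

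To see this, let $u_0$ be a subsequential limit. If $x_i-u_0$ vanishes infinitely often, stop. Otherwise let $u_1$ be a subsequential limit of its direction, and let $\lambda_{1,i}$ be its component along $u_1$. The remainder is orthogonal to $u_1$ and is $o(\lambda_{1,i})$. Repeat in the orthogonal complement.

For a linear form $f$, let $[f]$ be the least $k$ with $f(u_k)\ne0$, or $\infty$ if there is none. If $[f]$ is finite, then $f(x_i)\sim\lambda_{[f],i}f(u_{[f]})$. Put $m=[g]$. By (8), $m\ge1$.

Call a pair $(a,y)$ *active* if $[d]\le m$. For an active pair, $|d|=\Omega(g)$, so (7) gives

$$d^2=O(\theta^2\sigma c). \tag{9}$$

In particular $c$ does not vanish on $P$, and (A) gives $[c]\le m$. Also $[\sigma]\le[d]$, because $|d|\le\sigma$.

**Step 3: the least exponents.** Consider the system

$$0=e_0\le e_1\le\dots\le e_m,\qquad e_{[d]}\ge1+\frac{e_{[\sigma]}+e_{[c]}}2\quad\text{for all active pairs}. \tag{10}$$

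By (9), for a large constant $C$ and all large $i$, the numbers $\log\lambda_{k,i}/\log(C\theta_i)$ solve (10). The coordinatewise infimum of all solutions is again a solution. Denote it by $(e_k)$, and set $\tau=e_m$. Minimality gives $\lambda_{m,i}\le(C\theta_i)^\tau$, so $g(x_i)=O(\theta_i^\tau)$.

**Step 4: realizing the exponents.** For a small fixed $\delta>0$ and any $\theta\in(0,1]$, let

$$x(\theta)=\sum_{k=0}^m\delta^k\theta^{e_k}u_k .$$

The polytope $\mathcal X$ is described by finitely many homogeneous linear inequalities $f\ge0$ and the normalization $\sum_yp(b,y)=1$. The normalizing form equals $1$ at every $x_i$. It therefore equals $1$ at $u_0$ and $0$ at the other $u_k$.

Consider the finitely many forms $f,d,\sigma,c,g$. For small enough $\delta$, the first nonzero term of each dominates at $x(\theta)$, uniformly in $\theta$. So a form $f$ from this list vanishes at $x(\theta)$ if $[f]>m$. Otherwise it has the sign of $f(u_{[f]})$ and size $\Theta(\theta^{e_{[f]}})$.

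It follows that $x(\theta)\in\mathcal X$ and $g(x(\theta))=\Theta(\theta^\tau)$. By (10), the point $x(\theta)$ satisfies (9) for active pairs, and it has $d=0$ for all other pairs. Then (6) gives $h_a=O(\theta^2c_a)$ for every arm. Rescaling $\theta$ by a constant proves (L).

**Step 5: the ladder.** The derivation of (8) applies to $x(\theta)$. Thus $\tau\ge2$, and $c_j(p)=O(\theta^2)$ at $x(\theta)$.

Fix an active pair. If $[c]>0$, then (B) gives $c=O(\theta^2)$ at $x(\theta)$, so $e_{[c]}\ge2$. If $[\sigma]>0$, then (B) applies to the form $p(a,y)$. At $x(\theta)$ we get

$$\sigma=2p(a,y)+d\le O(\theta^2)+O(\theta\sqrt\sigma).$$

Hence $\sigma=O(\theta^2)$ and $e_{[\sigma]}\ge2$.

Let $V=\{e_1,\dots,e_m\}\cap[2,\infty)$. We have shown that $e_{[c]}$ and $e_{[\sigma]}$ lie in $V\cup\{0\}$ for all active pairs. Given $v\in V$, let $k$ be the least index with $e_k=v$, so that $e_{k-1}<e_k$. Some active pair with $[d]=k$ must satisfy its inequality in (10) with equality, since otherwise $e_k$ could be lowered. That equality is (1). So $V$ is a ladder of height $\tau$. $\square$

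By Proposition 1(a), there are finitely many ladders of size at most $D$. Let $\tau$ be the smallest of their heights for which (L) holds, or $\infty$ if there is none.

If (U) failed, there would be a sequence with $B_i\ge i$ and

$$g(q_i)>i\Big(\theta_i^\tau+\sqrt{\kappa_{B_i}(p_i,q_i)}\Big).$$

Lemma 3 would give a finite height $\bar\tau$ satisfying (L), with $g(q_i)=O(\theta_i^{\bar\tau})$ along a subsequence. Since $\bar\tau\ge\tau$, this is a contradiction. Part (i) follows.

### C.2 Every ladder is realized

Section 3.2 realizes the index $\infty$. Let $V$ be a ladder of height $\tau$. For each $v\in V$ fix parents $v'\le v''$. Then $v'\le v-1\le v''$, and in particular $v''\in V$.

For $m\in[-1,1]$ and $\alpha,\alpha'\in[0,2]$, let $\mathcal D(m,\alpha,\alpha')$ be the following distribution.

| Loss | Probability |
|---|---|
| each of $1/4$ and $3/4$ | $\alpha/16$ |
| each of $1/3$ and $2/3$ | $\alpha'/16$ |
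| $1$ | $\frac12-\frac{\alpha+\alpha'}{16}+\frac m8$ |
| $0$ | $\frac12-\frac{\alpha+\alpha'}{16}-\frac m8$ |

Its mean is $\frac12+\frac m8$, and the losses $0$ and $1$ each have probability at least $\frac18$.

The outcomes are a neutral outcome $o$ and two outcomes $v^+,v^-$ for each $v\in V$. The easy outcomes are $o$ and all the $v^+$. The arms are $b$, a challenger $j$, and a probe for each $v\in V$.

For a mixture with weights $x_v^\pm$ on $v^\pm$, write $x_v=x_v^++x_v^-$ and set $x_0=1$. The loss distributions are

$$b:\ \mathcal D(0,0,0),\qquad j:\ \mathcal D\Big(\sum_{v\in V}x_v^+-x_\tau^-,\,0,\,0\Big),$$

$$\text{probe } v:\ \mathcal D\big(x_{v''},\ x_{v'}+x_v^+,\ x_{v'}+x_v^-\big).$$

These expressions are affine in the weights, so they define the outcomes. Probes never beat $b$, and $j$ does not beat $b$ on easy outcomes.

By (U) and (L), it suffices to show that the largest $g(q)$ among pairs with $\kappa_B(p,q)=0$ is $\Theta(\theta^\tau)$.

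**Lower bound.** Let $p$ put weight $x_v=\theta^v/|V|$ on each $v^+$ and the rest on $o$. Let $q$ put the same weights on the $v^-$ and on $o$. Then $g(q)=\theta^\tau/(8|V|)$ and $h_b=0$.

For probe $v$, only the probabilities of the four interior losses change. By (6) and (1),

$$h_v=O(x_v^2/x_{v'})=O(\theta^{2v-v'})=O(\theta^{2+v''})=O(\theta^2c_v(p)).$$

For the challenger, $h_j=O\big((\sum_{v\in V}x_v)^2\big)=O(\theta^2c_j(p))$, because every $v\ge2$. Rescaling $\theta$ by a constant makes $\kappa_B(p,q)=0$.

**Upper bound.** Suppose $\kappa_B(p,q)=0$ and $g(q)>0$. Let $p$ have weights $x_v$ on the $v^+$, and let $q$ have weights $y_v^\pm$. Set $E_v=|x_v-y_v^++y_v^-|$. This is the absolute change in $\alpha-\alpha'$ for probe $v$.

By (6), each pair $(a,y)$ satisfies $d^2\le4\theta^2c\,(2p(a,y)+|d|)$. Hence $|d|\le\theta\sqrt{8c\,p(a,y)}+4\theta^2c$. Applying this to the losses $1/4$ and $1/3$ of probe $v$ gives

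$$E_v=O\Big(\theta\sqrt{(x_{v'}+x_v)\,x_{v''}}+\theta^2x_{v''}\Big). \tag{11}$$

Since $8g(q)=y_\tau^--\sum_vy_v^+$, we also have

$$8g(q)+x_\tau+\sum_{v\ne\tau}y_v^+=E_\tau .$$

Consequently $g(q)\le E_\tau$, and $x_v\le E_v+E_\tau$ for every $v\in V$.

Let $\xi=A\theta$ for a constant $A\ge1$, and take $\theta$ small enough that $\xi\le1$. Put $G=\max\{1,\max_{v\in V}x_v/\xi^v\}$. Then $x_{v'}+x_v\le2G\xi^{v'}$ and $x_{v''}\le G\xi^{v''}$.

By (1) and $v''+2\ge v$, (11) gives $E_v\le CG\xi^v/A$, where $C$ does not depend on $A$. Therefore $x_v\le2CG\xi^v/A$ for all $v\in V$. Choosing $A\ge4C$ forces $G=1$. So $g(q)\le E_\tau=O(\theta^\tau)$. $\square$

## D Proof of Proposition 1

(a) Consider the Markov chain that moves from $v$ to one of its two parents, chosen by a fair coin, and stops at $0$. Its value is bounded and nonnegative, and drops by $1$ in expectation at each step. So it is absorbed almost surely, and its expected absorption time from $v$ is $v$. These times form the unique solution of a rational linear system determined by the parent pattern. There are finitely many patterns of each size.

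(b) The sets $\{2\}$ and $\{2,3\}$ are ladders. A height $\tau>2$ cannot have the parent $0$, since its other parent would be $2\tau-2>\tau$. Both parents are therefore at least $2$, and $\tau\ge3$.

(c) Let $n$ be the denominator of $\tau$, and take $V=[2,\tau]\cap\frac1n\mathbb Z$. For $v<3$ use the parents $0$ and $2v-2$. For $v\ge3$ use $v-1$ twice.

(d) For $r\ge1$, the set $\{2\}\cup\{2+2^{-k}:0\le k<r\}\cup\{3+2^{-r}\}$ is a ladder. This gives the right endpoints.

Now let $V$ have height $\tau=3+\delta$ with $0<\delta\le\frac18$. Any $v\in V\cap(2,3)$ must have the parents $0$ and $2+2(v-2)$. Iterating shows that each $v\in V\setminus\{2\}$ satisfies $v-2\in2^{-k}[1,1+\delta]$ for some integer $k\ge0$.

By the argument in (b), both parents of $\tau$ lie in $V$, and $2\delta=(\tau'-2)+(\tau''-2)$. Hence $\delta\in[s,9s/8]$, where $s$ is a sum of at most two integer powers of $2$. If $\delta\in[7\cdot2^{-n},8\cdot2^{-n})$, then $s\in(6\cdot2^{-n},8\cdot2^{-n})$. No such sum exists. $\square$

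## E Proof of Theorem 4

**Upper bound.** Let an adversary choose a hypothesis $I=(i,j)$ and a sequence in $Z_i^T$. Its payoff is $\sum_t(\ell_{a_t}(z_t)-\ell_j(z_t))/B_i$. This game is finite, so by the minimax theorem it suffices to bound the payoff against each known prior.

Let $\nu_t$ be the posterior of $I$ before round $t$. Let $p_t^I\in\operatorname{conv}Z_i$ be the conditional mean of $z_t$ given $I$ and the history, and let $\bar p_t=\sum_I\nu_t(I)p_t^I$. Call $I$ *live* if $\nu_t(I)\ge\delta:=1/(MKT)$. Some hypothesis is always live.

For each arm $a$, take as its witness a live $p_t^I$ maximizing $\Delta_a(p_t^I)/B_i$. By the definition of $\Gamma$, some arm $a_t$ satisfies

$$\Delta_{a_t}(p_t^I)/B_i\le\Gamma\,(1/T+H_{a_t})\qquad\text{for all live } I.$$

The learner plays this arm. Put $h_t^I=h_{a_t}(p_t^I,\bar p_t)$, or $0$ if $\nu_t(I)=0$. The Hellinger triangle inequality gives $H_{a_t}\le2\sum_{I\text{ live}}h_t^I$. Hypotheses that are not live contribute at most $1/T$ to the expected payoff of the round.

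By Bayes' rule, $\mathbb E_t\sqrt{\nu_{t+1}(I)}=(1-h_t^I)\sqrt{\nu_t(I)}$. So $\sqrt{\nu_t(I)}\exp(\sum_{s<t}h_s^I)$ is a nonnegative supermartingale starting at a value of at most $1$.

Let $S_I$ be the sum of $h_t^I$ over the rounds where $I$ is live. If $S_I>1+x$, the supermartingale exceeds $\sqrt\delta\,e^x$ in the last such round. By the maximal inequality, this has probability at most $e^{-x}/\sqrt\delta$. Hence $\mathbb E S_I\le2+\frac12\log(1/\delta)$. The expected payoff is at most $1+\Gamma+2\Gamma\sum_I\mathbb E S_I$, which gives the stated bound.

**Lower bound.** Fix an assignment of witnesses whose minimum in the definition of $\Gamma$ is $\gamma$. Charge $1/T+H_a$ for each pull of arm $a$. Stop just before the observation in the first round where the total charge reaches $x=1/(8K^2)$. This happens by round $T$.

At that point some arm has received charge at least $x/K$. Under $p^1$, some fixed arm $a$ does so with probability at least $1/K$. By Lemma 2, the same event has probability at least $1/(2K)$ under $p^a$. On this event the pulls of $a$ contribute at least $\gamma B_{i(a)}x/K$ to $\sum_t\Delta_{a_t}(p^a)$. The expected regret under $p^a$ is thus at least $\gamma B_{i(a)}/(16K^4)$. Letting $\gamma$ approach $\Gamma$ completes the proof. $\square$
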